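# The Price of Deterring Resale in Multi-Unit Diffusion Auctions with Intermediaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $K$ identical commodities to unit-demand buyers through a network of intermediaries with known transaction costs. The critical neighborhood auction (CNA) of Li, Hao and Zhao guarantees that diffusion never lowers her revenue. We ask how much of the revenue gain from diffusion she can keep in the worst case. We consider efficient, incentive compatible and individually rational mechanisms that, like the CNA, are *resale-proof*: an intermediary cannot profit by buying one unit and reselling it privately in a way that leaves the allocation unchanged.

On arbitrary networks the best share is exactly $\lfloor K/2\rfloor/K$. A new auction attains it, whereas the CNA may keep nothing. With at most $c$ independent cycles, $1\le c\le K$, the share that must be given up is $\Theta(\sqrt{c/K})$. On trees the CNA gives up exactly $\lfloor\sqrt K\rfloor/K$, which is optimal if intermediaries must also have no reason to understate losing bids. Among mechanisms meeting all these requirements, the new auction maximizes revenue on every instance.

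## 1 Introduction

A dealer who is asked to bring her customers to an auction has another option. She can bid herself and then sell what she wins to those same customers. If the bid that would have set the price comes from one of them, she buys cheaply and keeps the difference. The goods reach the same people, and no customer pays more. Mansour et al. [2012] describe this problem in ad exchanges. A seller who wants to see the dealer's customers must pay at least what this option is worth, and in a network she may owe such payments to many dealers at once.

Diffusion auctions, introduced by Li et al. [2017], reward participants for spreading news of a sale. Li et al. [2018] treat one commodity sold through intermediaries with transaction costs. Li, Hao and Zhao [2022b] extend that model to $K$ commodities and propose the CNA. It is efficient and truthful, and it earns at least as much as the Vickrey–Clarke–Groves (VCG) mechanism with or without intermediaries. They prove this for trees and state that it extends to other networks. A later version [Li et al., 2024] widens the CNA to a family with the same revenue comparison; here, CNA means the 2022 mechanism. These guarantees do not promise the seller any positive share of the gain from diffusion.

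Several other lines of work are related. A resale-proofness property for diffusion auctions appears in [Li et al., 2022a], although we formulate our own for the present model. Revenue-maximizing payments are studied by Li et al. [2020] and Xiao et al. [2023] for networks in which the buyers themselves spread the information. Feldman et al. [2010] and Aggarwal et al. [2022] study expected revenue when intermediaries bid for their customers. Our worst-case comparison of payments is in the spirit of frugality [Archer and Tardos, 2007].

We determine how far the revenue guarantee of the CNA can be improved without inviting resale. Let $P$ be the clearing price of the whole market, net of costs, and let $P_0$ be the clearing price among the seller's own buyers. Diffusion creates a revenue gain of $K(P-P_0)$. A mechanism has *overhead* at most $\lambda$ if the seller never gives up more than $\lambda(P-P_0)$ of this gain. The known guarantee is $\lambda\le K$. Table 1 summarizes our results.

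| Networks | CNA | Best resale-proof mechanism | Best resale-proof and shading-proof mechanism |
|---|---|---|---|
| Trees | $\lfloor\sqrt K\rfloor$ | $1$ | $\lfloor\sqrt K\rfloor$ |
| Cycle rank at most $c$, $1\le c\le K$ | $\Theta(\sqrt{Kc})$ | $\Theta(\sqrt{Kc})$ | $\Theta(\sqrt{Kc})$ |
| Arbitrary | $K$ | $\lceil K/2\rceil$ | $\lceil K/2\rceil$ |

*Table 1: Overhead of efficient, incentive compatible and individually rational mechanisms. Shading-proofness means that an intermediary cannot gain by understating a losing bid of one of her buyers.*

One mechanism, the *critical runner-up auction*, attains the whole last column. We also settle the case in which an intermediary can resell up to $h$ units. On arbitrary networks the optimal overhead is then exactly $K-\lfloor K/(h+1)\rfloor$.

## 2 Preliminaries

We recall the model of Li et al. [2022b] and then define our measure of revenue.

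### 2.1 The Market

A seller $s$ has $K\ge1$ identical commodities. The other agents are intermediaries and unit-demand buyers. Buyer $j$ has a private value $v_j\ge0$ and belongs to exactly one owner, either $s$ or an intermediary. Intermediary $i$ has a private neighbor set $r_i$, consisting of her own buyers and some other intermediaries. She may report any subset of it. A link from $i$ to $k\in r_i$ has a known cost $w_{ik}\ge0$ per transaction. Links from the seller are free.

A reported profile $\theta$ defines a directed graph, and only agents reachable from $s$ take part. The *cycle rank* of the market is the number of edges minus the number of vertices plus one in the underlying simple undirected graph. Trees have cycle rank zero.

Let $d(k)$ be the cost of a cheapest path from $s$ to $k$. The *net value* of buyer $j$ is $W_j=v_j-d(j)$. We pad the list of net values with infinitely many zeros and write $W^{(q)}(\theta)$ for its $q$th largest entry, with $W^{(0)}=\infty$. The market without $i$ is denoted by $\theta_{-i}$. In that market, some buyers may be unreachable and others may have lower net values. Put
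$$P=W^{(K+1)}(\theta),$$
and let $P_0\le P$ be the $(K+1)$th highest bid among the seller's own buyers, or zero if there is none. The VCG mechanism without intermediaries earns $KP_0$.

### 2.2 Mechanisms and Their Overhead

An *efficient* mechanism serves, along cheapest paths, the $K$ buyers with the highest positive net values, or all buyers with positive net value if there are fewer. Buyers of equal net value are ranked by a fixed order. None of our worst-case lower bounds depends on this convention.

A buyer's utility is the value she receives minus her payment. An intermediary's utility is her *reward* $\rho_i$. The revenue $R(M,\theta)$ of mechanism $M$ is the buyers' payments minus transaction costs and rewards.

A mechanism is *incentive compatible* (IC) if truthful reporting is a dominant strategy, and *individually rational* (IR) if truthful agents have nonnegative utility. For an intermediary, these conditions say that $\rho_i\ge0$ and that dropping neighbors never raises $\rho_i$. We call a mechanism *admissible* if it is efficient, IC and IR.

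**Lemma 1.** *Every admissible mechanism satisfies $R(M,\theta)\le KP-\sum_i\rho_i$. Equality holds if each winner $j$ pays $d(j)+P$ and losers pay zero. These VCG payments are IC and IR for the buyers.*

All proofs are in the appendices. Lemma 1 makes $KP$ a ceiling on revenue, which leads to the following measure.

**Definition 1.** The *overhead* of $M$ on a class of markets is the least $\lambda\ge0$ such that every $\theta$ in the class satisfies
$$R(M,\theta)\ge KP-\lambda(P-P_0).$$

With overhead $\lambda$, the seller keeps at least a share $1-\lambda/K$ of the gain $K(P-P_0)$.

## 3 Resale-Proofness

Admissibility alone allows zero rewards. Li et al. [2022b] therefore require mechanisms to be *non-degenerated*: each intermediary must strictly gain from diffusion at some profile. This property survives multiplying all rewards by an arbitrarily small positive number, so it gives no positive lower bound on overhead. Such a bound arises once we account for what an intermediary can earn by herself.

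Let $L_i$ be the highest net value among $i$'s own losing buyers, and let $S_i$ be the second-highest net value among all her own buyers. Each is set to zero if it is negative or undefined.

Suppose exactly $a$ transactions pass through $i$, all ending at her own buyers. She could withdraw as an intermediary and place $a$ high bids at her own location. Each unit would cost her at most $d(i)+W^{(K-a+1)}(\theta_{-i})$. She could then resell the units to the same $a$ winners for $d(i)+L_i$ each, plus delivery. The allocation would be unchanged, and under VCG payments no buyer would pay more than before.

**Definition 2.** An admissible mechanism is *$h$-resale-proof* if
$$\rho_i(\theta)\ge a\left(L_i-W^{(K-a+1)}(\theta_{-i})\right)$$
whenever exactly $a$ transactions pass through $i$, where $1\le a\le h$, and all of them end at her own buyers. *Resale-proof* means $1$-resale-proof.

The case $h=1$ is the weakest requirement. It concerns an intermediary who merely poses as one ordinary buyer.

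We consider only resale that preserves the allocation, because deterring all resale forces a deficit when $K\ge2$. To see this, take a market with one intermediary, who owns two buyers of value $1$ over free links. Then $P=0$, yet she could buy one unit for nothing and auction it for $1$.

### 3.1 Shading-Proof Mechanisms

An intermediary who relays her buyers' bids can also understate a losing bid. The buyer concerned loses either way and has no reason to complain.

**Definition 3.** An admissible mechanism is *shading-proof* if lowering the bid of a losing buyer owned by $i$ never raises $\rho_i$.

IC already forbids a gain from deleting such a bid. Shading-proofness also forbids a gain from reducing it.

## 4 Case Study: The Critical Neighborhood Auction

Let $\theta^i$ be the profile in which $i$ reports only those of her own buyers who lose at $\theta$. The neighbors she omits form her critical neighborhood. The mechanism of Li et al. [2022b] can then be written as follows.

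> **Critical Neighborhood Auction (CNA)**
>
> - **Allocation policy:** Allocate efficiently.
> - **Payment policy:** Buyers make their VCG payments. Intermediary $i$ receives $W^{(K)}(\theta^i)-W^{(K)}(\theta_{-i})$.

The CNA already has both properties of Section 3.

**Proposition 1.** *On every network, the CNA is admissible, resale-proof and shading-proof.*

Two examples show how much it can pay out.

**Example 1 (a tree).** Let $m=\lfloor\sqrt K\rfloor$, and let all links be free. The seller is adjacent to $m$ intermediaries and to $K-m^2$ buyers of value $2$. Each intermediary owns $m$ buyers of value $2$ and one of value $1$. Then $P=1$ and $P_0=0$. Removing an intermediary leaves exactly $K-1$ buyers, so each intermediary receives $1$. The revenue is $K-\lfloor\sqrt K\rfloor$.

**Example 2 (a path with detours).** Take a path $s,i_1,\dots,i_K$ of free links. The seller is also adjacent to an intermediary $u$, who has a link of cost $2q$ to $i_{q+1}$ for each $1\le q<K$. Every $i_q$ owns one buyer of value $1$, and $i_K$ also owns buyers of values $2,4,\dots,2K$. Links to buyers are free. Again $P=1$ and $P_0=0$.

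Without $i_q$, exactly $(q-1)+(K-q)=K-1$ buyers have positive net value, and each of these values is at least $1$. Hence every $i_q$ receives $1$, and the revenue is zero.

Both examples are worst possible.

**Theorem 1.** *The overhead of the CNA is*

1. *exactly $\lfloor\sqrt K\rfloor$ on trees, and also on networks whose links between intermediaries are free;*
2. *exactly $K$ on arbitrary networks;*
3. *at most $\sqrt K+\sqrt{8Kc}+8c$ on networks of cycle rank at most $c$.*

In the running example of Li et al. [2022b], $K=3$, $P=10$ and $P_0=1$. Theorem 1 raises the guaranteed revenue there from $3$ to $21$, and the actual revenue is $24$.

The square root has a short explanation. Fix a price level, and suppose that $\ell$ losers are above it. An intermediary paid at this level must own one of these losers, and her removal must take more than $\ell$ buyers out of contention. On a tree, the first condition allows at most $\ell$ paid intermediaries and the second allows about $K/\ell$.

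## 5 Critical Runner-Up Auction

We now identify the smallest rewards compatible with Section 3.

### 5.1 The Mechanism

To resell one unit at a markup, an intermediary needs two buyers: one to take the unit and a runner-up to set the price. She can reach this position by dropping neighbors and shading a losing bid. The runner-up must stay below $K-1$ outside buyers, since she would otherwise win a second unit. Our mechanism pays the supremum of the markups available in this way. Write $x^+=\max\{x,0\}$.

> **Critical Runner-Up Auction (CRA)**
>
> - **Allocation policy:** Allocate efficiently.
> - **Payment policy:** Buyers make their VCG payments. Intermediary $i$ receives
> $$\left(\min\{L_i,\ S_i,\ W^{(K-1)}(\theta_{-i})\}-W^{(K)}(\theta_{-i})\right)^+.$$

Computing the rewards takes one shortest-path computation per intermediary. In Example 2, only $i_K$ owns two buyers, so the CRA earns $K-1$ where the CNA earns nothing.

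### 5.2 Theoretical Analysis

**Theorem 2.** *On every network, the CRA is admissible, resale-proof and shading-proof. Every mechanism $M$ with these properties pays each intermediary at least her CRA reward at every profile. Consequently, $R(M,\theta)\le R(\mathrm{CRA},\theta)$ for all $\theta$.*

In particular, the CRA never earns less than the CNA, and it inherits the upper bounds of Theorem 1.

For suitable values, the CRA strictly rewards diffusion by any intermediary who owns two buyers, provided that $K-1$ buyers can be reached without her. In thinner markets it may fail to be non-degenerated. Mixing the CRA and CNA rewards with weights $1-\varepsilon$ and $\varepsilon$ restores that property wherever the CNA has it. The mixture remains admissible, resale-proof and shading-proof, and it adds at most $\varepsilon K$ to the overhead.

## 6 Optimal Overhead

We turn to worst-case lower bounds for all mechanisms. The first two do not assume shading-proofness.

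**Theorem 3.** *For all integers $K,h\ge1$, the least overhead of an admissible $h$-resale-proof mechanism on arbitrary networks is*
$$K-\left\lfloor\frac{K}{h+1}\right\rfloor .$$
*For $h=1$ this equals $\lceil K/2\rceil$ and is attained by the CRA.*

The lower bound uses a path with detours of increasing cost. Each intermediary on the path can cut her onward link and thereby create a profitable resale. IC forces the seller to pay all of them for these options, although none of them owns a winner in the full market.

A single cycle already forces an overhead of order $\sqrt K$.

**Theorem 4.** *Let $1\le c\le K$. On networks of cycle rank at most $c$, every admissible resale-proof mechanism has overhead at least $\sqrt{Kc}/3$. The CNA and the CRA have overhead at most $12\sqrt{Kc}$.*

On trees, the answer depends on whether losing bids can be understated.

**Theorem 5.** *On trees, the least overhead of an admissible, resale-proof and shading-proof mechanism is $\lfloor\sqrt K\rfloor$. Both the CNA and the CRA attain it. If shading-proofness is dropped, the least overhead is $1$.*

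## 7 Conclusions

Among admissible, resale-proof and shading-proof mechanisms, the CNA has the best worst-case revenue on trees. Cycles together with transaction costs can erase its entire gain. The CRA then secures a share $\lfloor K/2\rfloor/K$, and no admissible resale-proof mechanism secures more.

The constant in Theorem 4 remains open, as does the dependence on cycle rank when $h>1$. We have also considered only deviations that harm no buyer. Fabricated losing bids that raise the price call for a separate analysis.

# Appendix

## A Omitted Proofs for Section 2

**Proof of Lemma 1.** A winner $j$ still wins with the bid $d(j)+P+\varepsilon$, because at most $K-1$ other buyers have net value above $P$. By IR she pays at most that amount when it is her value. By IC she pays no more at her actual value. Letting $\varepsilon\to0$, she pays at most $d(j)+P$. Losers pay at most zero by IR.

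If fewer than $K$ units are sold, then $P=0$. Subtracting costs and rewards therefore gives the inequality, with equality under the stated payments. These payments charge each winner her critical bid under a monotone allocation rule, so they are IC and IR for buyers. ∎

## B Omitted Proofs for Section 4

We use three facts throughout.

**(F1)** If $i$ reports only buyers of her own, they keep their net values. Every other buyer has her net value from $\theta_{-i}$.

**(F2)** If $i$ drops neighbors, her remaining buyers keep their net values, and no other net value rises. Hence an own buyer who loses afterwards also lost before.

**(F3)** If exactly $a$ transactions pass through $i$ and $L_i>0$, then $W^{(K-a)}(\theta_{-i})\ge L_i$.

The first two hold because $d(i)$ does not depend on the links leaving $i$, and each buyer has one owner. For (F3), a loser with positive net value implies that all $K$ units are sold. The $K-a$ winners served without passing through $i$ keep their net values in $\theta_{-i}$, and these are at least $L_i$.

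**Proof of Proposition 1.** By (F1), the reward of $i$ is the increase in the $K$th largest net value when her losers are added to the list for $\theta_{-i}$. It is therefore nonnegative. By (F2), dropping neighbors can only shrink her set of losers, so it cannot raise her reward. Together with Lemma 1, this proves admissibility.

Lowering a losing bid of one of her buyers leaves the winners unchanged and lowers one added entry. This proves shading-proofness.

Finally, suppose the premise of Definition 2 holds with $a=1$. If $L_i=0$, there is nothing to prove. Otherwise (F3) gives $W^{(K-1)}(\theta_{-i})\ge L_i$, so $W^{(K)}(\theta^i)\ge L_i$. This proves resale-proofness. ∎

### Counting rewards by price level

Fix a profile $\theta$ and a shortest-path tree $T$ rooted at $s$. Let $T_i$ be the subtree rooted at $i$. Descendants always refer to $T$.

For $t\ge0$, call a buyer *active* if her net value exceeds $t$. Let $o_i(t)$ be the number of active buyers in $\theta_{-i}$, and let $\ell_i(t)$ be the number of active losers owned by $i$. Call $i$ *paid at level $t$* if
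$$o_i(t)<K\le o_i(t)+\ell_i(t).$$
Her CNA reward is the length of the set of levels at which she is paid.

A paid intermediary owns an active loser, so $t<P$. Also $t\ge P_0$, since the seller's own buyers are unaffected by removing $i$. To prove that the overhead is at most $\lambda$, it thus suffices to show that at most $\lambda$ intermediaries are paid at each level.

Fix a level $t$ at which someone is paid, and drop $t$ from the notation. The active buyers are the $K$ winners and some number $\ell\ge1$ of losers. Define:

- $D_i$, the set of active buyers who are inactive or unreachable in $\theta_{-i}$;
- $X_i$, the set of active buyers who are unreachable in $\theta_{-i}$.

Then $X_i\subseteq D_i\subseteq T_i$, and $X_i$ contains all of $i$'s active buyers. Since $o_i=K+\ell-|D_i|$, every paid $i$ satisfies
$$\ell+1\le |D_i|\le \ell+\ell_i. \tag{1}$$

**Lemma 2.** *The intermediaries paid at a fixed level satisfy the following.*

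*(a) If $i\ne k$ are paid, then some path from $s$ to $k$ avoids $i$.*

*(b) If $i$ is paid and $j\in X_i$, then $i$ is the last paid intermediary on the tree path to $j$.*

*(c) If $k$ is paid and has no paid proper descendant, then $\sum_{i\ne k,\ i\text{ paid}}|X_i|\le K-1$.*

*(d) If $b$ paid intermediaries have pairwise disjoint sets $D_i$, then $b^2\le K$.*

*Proof.* (a) Suppose every path to $k$ contains $i$. Then $D_k\subseteq D_i$. Moreover, $i$ is an ancestor of $k$, so her own losers lie outside $T_k$. Thus $|D_k|\le|D_i|-\ell_i\le\ell$, contradicting (1).

(b) Suppose a paid $k$ follows $i$ on the tree path to $j$. By (a), we can reach $k$ without $i$ and then follow the tree to $j$. This contradicts $j\in X_i$.

(c) By (b), the sets in the sum are pairwise disjoint. They also avoid $T_k$, because $k$ is the last paid intermediary on the tree path to every buyer in $T_k$. Their members therefore remain active in $\theta_{-k}$, and $o_k\le K-1$.

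(d) Each of the $b$ intermediaries owns an active loser, so $b\le\ell$. By (1), $b(\ell+1)\le K+\ell$. For $b\ge1$, this gives $K\ge(b-1)\ell+b\ge b^2$. ∎

We next describe the tree in terms of the cycles. Suppose the cycle rank is at most $c$. The undirected graph then has at most $c$ edges outside $T$. *Mark* their endpoints, and let the *skeleton* be the union of the tree paths from $s$ to the marked vertices.

Call a skeleton vertex a *junction* if it is marked or has at least two children in the skeleton. There are at most $2c$ marked vertices, and every leaf of the skeleton is marked. Hence there are at most $4c$ junctions.

Every other skeleton vertex $i\ne s$ is unmarked and has exactly one skeleton child $i'$. These vertices form maximal downward paths, which we call *segments*. Each segment ends just above a different junction, so there are at most $4c$ segments.

**Lemma 3.** *If $i_1,\dots,i_m$ are the paid intermediaries on a segment, listed from top to bottom, then $|X_{i_p}|\ge p$ for every $p$.*

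*Proof.* Put $z_i=|X_i|-\ell_i\ge0$. Since $\ell_i\ge1$ for paid $i$, it suffices to prove $z_{i_p}\ge p-1$. We use induction on $p$, the case $p=1$ being immediate. Let $p\ge2$, $i=i_{p-1}$ and $k=i_p$.

We first show that
$$D_k\setminus D_i\subseteq X_k. \tag{2}$$
The set $U=T_{i'}\setminus T_{k'}$ contains no marked vertex. It is therefore joined to the rest of the graph only by the edges $\{i,i'\}$ and $\{k,k'\}$.

Let $j\in D_k\setminus D_i$. Some simple path to $j$ avoids $i$ and costs less than $v_j-t$. Since $j\in D_k$, this path contains $k$. It must enter $U$ through $\{k,k'\}$, and it cannot leave $U$ again. Thus $j\in U\cap T_k=T_k\setminus T_{k'}$. Every buyer in this set lies in an unmarked subtree hanging from $k$, so all paths to her contain $k$. This proves (2).

*Case 1: all active losers of $k$ belong to $D_i$.* By (2), $z_k\ge|D_k\setminus D_i|$. By Lemma 2(b), $X_i\subseteq D_i\setminus D_k$. Using (1),
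$$z_k\ge |D_k|-|D_i|+|D_i\setminus D_k|\ge(\ell+1)-(\ell+\ell_i)+|X_i|=z_i+1\ge p-1.$$

*Case 2: some active loser $j_0$ of $k$ lies outside $D_i$.* Then a path to $k$ avoids $i$ and has cost $d(k)+\delta$, where $W_{j_0}-\delta>t$. Extend it along the tree to any winner $j\in T_k$. The resulting route avoids $i$ and gives net value
$$W_j-\delta\ge W_{j_0}-\delta>t.$$
Hence no winner in $D_k$ belongs to $D_i$, and by (2) all these winners belong to $X_k$.

The set $D_k$ has at least $\ell+1$ members. It omits the active losers owned by $i_1,\dots,i_{p-1}$, so it contains at most $\ell-(p-1)$ losers. It therefore contains at least $p$ winners, and $z_k\ge p$. ∎

**Proof of Theorem 1.** Examples 1 and 2 give the lower bounds. For the upper bounds, we count the intermediaries paid at one level.

*Part 1.* On a tree, or when links between intermediaries are free, all simple paths to a given buyer have the same cost. Thus $D_i=X_i$. For paid intermediaries these sets are disjoint by Lemma 2(b), so Lemma 2(d) bounds their number by $\lfloor\sqrt K\rfloor$.

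*Part 2.* Every paid $i$ has $|X_i|\ge1$. By Lemma 2(c), at most $K$ intermediaries are paid.

*Part 3.* A paid intermediary outside the skeleton lies on every path to each of her descendants. By Lemma 2(a), she has no paid proper descendant. Such intermediaries therefore have disjoint subtrees, and Lemma 2(d) bounds their number by $\sqrt K$. At most $4c$ further paid intermediaries are junctions.

Let $m_1,\dots,m_r\ge1$, with $r\le4c$, be the numbers of paid intermediaries on the segments that contain any. A paid intermediary with no paid proper descendant can occur on a segment only as its last paid member. Omitting the last member of each segment, Lemmas 2(c) and 3 give
$$\sum_{q=1}^r \frac{m_q(m_q-1)}2\le K-1.$$
Hence $\sum_q(m_q-1)^2\le2K$. By the Cauchy–Schwarz inequality,
$$\sum_qm_q\le r+\sqrt{2Kr}\le4c+\sqrt{8Kc}.$$
Adding the three counts completes the proof. ∎

## C Omitted Proofs for Section 5

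**Proof of Theorem 2.** CRA rewards are nonnegative, and $\theta_{-i}$ does not depend on $i$'s report or on her buyers' bids. By (F2), dropping neighbors cannot raise $L_i$ or $S_i$. Neither can lowering a losing bid. Hence the CRA is admissible and shading-proof.

Suppose the premise of Definition 2 holds with $a=1$ and $L_i>0$. Then $i$ has exactly one own winner, so $S_i=L_i$. By (F3), $W^{(K-1)}(\theta_{-i})\ge L_i$. Her reward is therefore $(L_i-W^{(K)}(\theta_{-i}))^+$. The case $L_i=0$ is trivial, so the CRA is resale-proof.

Now let $M$ be admissible, resale-proof and shading-proof. Fix $\theta$ and $i$, and put
$$y=\min\{L_i,S_i,W^{(K-1)}(\theta_{-i})\},\qquad z=W^{(K)}(\theta_{-i}).$$
If $y\le z$, IR gives the claim. Assume that $y>z$.

Let $j$ be $i$'s highest-ranked buyer. She also owns a loser $j'\ne j$ with $W_j\ge W_{j'}\ge y$. Indeed, if $j$ wins we take her best loser, and otherwise we take her second-ranked buyer.

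Lower the bid of $j'$ until its net value is some $y'\in(z,y)$. Then let $i$ report only $j$ and $j'$. By shading-proofness and IC, neither step raises her reward under $M$.

By (F1), the resulting market has $K-1$ outside buyers with net value at least $y$, and all other outside buyers have net value at most $z$. The winners are these $K-1$ buyers and $j$, while $j'$ loses. Resale-proofness requires a reward of at least $y'-z$. Letting $y'\to y$ shows that $M$ pays $i$ at least $y-z$ at $\theta$. The revenue comparison follows from Lemma 1. ∎

## D Omitted Proofs for Section 6

In the constructions below, all links to buyers are free and $\varepsilon>0$ is sufficiently small.

**Proof of Theorem 3.** Put
$$m=\left\lceil\frac{K+1}{h+1}\right\rceil=\left\lfloor\frac K{h+1}\right\rfloor+1.$$
We show that the optimal overhead is $K+1-m$.

*Lower bound.* Write $K+1=n_1+\dots+n_m$ with integers $1\le n_q\le h+1$. Take a path $s,i_1,\dots,i_{m+1}$ of free links. The seller is also adjacent to an intermediary $u$, who has a link of cost $2q$ to $i_{q+1}$ for each $1\le q\le m$. Place buyers as follows.

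- For $q\le m$, intermediary $i_q$ owns $n_q$ *low* buyers of value $1-q\varepsilon$.
- Intermediary $i_{m+1}$ owns $K$ *high* buyers: $n_1-1$ of value $2$, and $n_q$ of value $2q$ for each $2\le q\le m$.

Then $P=1-\varepsilon$ and $P_0=0$.

Remove $i_q$, where $q\le m$. Every later vertex of the path is now at distance $2q$. The buyers with positive net value are the earlier low buyers and the high buyers of value greater than $2q$. They number
$$(n_1+\dots+n_{q-1})+(n_{q+1}+\dots+n_m)=K+1-n_q,$$
and all have net value greater than $1-q\varepsilon$.

Suppose $i_q$ reports only her own buyers. By (F1), exactly $a=n_q-1\le h$ of them win and one loses. Moreover, $W^{(K-a+1)}(\theta_{-i_q})=0$. Her reward must be at least $(n_q-1)(1-q\varepsilon)$, by $h$-resale-proofness if $a\ge1$ and by IR otherwise. By IC she receives at least as much in the full market.

The total reward is thus at least $(K+1-m)(1-m\varepsilon)$. Applying Lemma 1 and letting $\varepsilon\to0$ gives overhead at least $K+1-m$.

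*Upper bound.* Let $n_i(t)$ be the number of $i$'s own buyers with net value above $t$. Define
$$a_i(t)=\begin{cases}K-o_i(t)&\text{if }1\le K-o_i(t)\le\min\{h,\ n_i(t)-1\},\\ 0&\text{otherwise.}\end{cases}$$
Allocate efficiently, charge VCG payments, and pay $\rho_i=\int_0^\infty a_i(t)\,dt$. Dropping neighbors leaves $o_i$ unchanged and cannot raise $n_i$. The mechanism is therefore admissible.

Suppose the premise of Definition 2 holds and $L_i>W^{(K-a+1)}(\theta_{-i})$. Consider any $t$ in $[W^{(K-a+1)}(\theta_{-i}),L_i)$. By (F3), $o_i(t)=K-a$. The $a$ own winners and the best own loser give $n_i(t)\ge a+1$. Hence $a_i(t)=a$ throughout this interval, which proves $h$-resale-proofness.

If $a_i(t)>0$, then $o_i(t)<K$ and $o_i(t)+n_i(t)\ge K+1$, so $t\in[P_0,P)$. Fix such a level, and let $Q=\{i:a_i(t)>0\}$. Choose $k\in Q$ with no proper descendant in $Q$. The own buyers of the other members of $Q$ keep their net values in $\theta_{-k}$. Therefore
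$$\sum_{i\in Q\setminus\{k\}}(a_i(t)+1)\le o_k(t)=K-a_k(t),$$
which gives $\sum_{i\in Q}(a_i(t)+1)\le K+1$. Each $a_i(t)$ is an integer that is at most $h$, so
$$\sum_{i\in Q}a_i(t)\le\left\lfloor\frac{h}{h+1}(K+1)\right\rfloor=K+1-m.$$
Integrating over $[P_0,P)$ proves the upper bound.

Finally, the CRA reward of $i$ is the length of the set of levels at which $o_i(t)=K-1$, $n_i(t)\ge2$ and $\ell_i(t)\ge1$. It is at most the reward just defined for $h=1$. Hence the CRA has overhead $\lceil K/2\rceil$. ∎

**Proof of Theorem 4.** The upper bound follows from Theorems 1 and 2, because $\sqrt K+\sqrt{8Kc}+8c\le12\sqrt{Kc}$ when $1\le c\le K$.

For the lower bound, let $b$ and $m$ be positive integers with
$$bm(m-1)+2m(b-1)+1\le K. \tag{3}$$
We construct markets of cycle rank $b$ that force overhead at least $bm$.

Start a path at $s$ and let it pass through $b$ consecutive blocks. Block $q$ consists of intermediaries $i_{q,1},\dots,i_{q,m},g_q$, in this order. Consecutive intermediaries on the path have free links in both directions. The seller is also adjacent to an intermediary $u$, who has a link of cost $2q$ to each $g_q$. The cycle rank is $b$.

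Let $H=2b+2$, and place buyers as follows.

- Intermediary $i_{q,p}$ owns two *low* buyers of value $1-((q-1)m+p)\varepsilon$, and $2(p-1)$ buyers of value $H$.
- Intermediary $g_b$ owns one buyer of value $2$, and $2m$ buyers of value $2q$ for each $2\le q\le b$.
- The seller owns enough buyers of value $H$ to bring the number of buyers of value at least $2$ to exactly $K$. This is possible by (3).

There are $K+2bm$ buyers, with $P=1-\varepsilon$ and $P_0=0$.

Remove $i=i_{q,p}$. Earlier vertices of the path remain at distance zero, and all later ones are at distance $2q$. The buyers who become unreachable or cease to have positive net value are exactly:

- her $2(p-1)$ buyers of value $H$;
- the $2\big(bm-(q-1)m-(p-1)\big)$ low buyers owned by her or by later intermediaries;
- the $1+2m(q-1)$ buyers of $g_b$ whose value is at most $2q$.

These counts sum to $2bm+1$. Thus exactly $K-1$ buyers keep a positive net value, and $W^{(K)}(\theta_{-i})=0$. Each of these $K-1$ buyers either is an earlier low buyer or has net value at least $2$. All of them therefore rank above $i$'s low buyers.

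If $i$ reports only her two low buyers, exactly one of them wins. Resale-proofness requires a reward of at least $1-bm\varepsilon$, and IC carries this bound to the full market. This holds for all $bm$ choices of $i$. Applying Lemma 1 and letting $\varepsilon\to0$ gives overhead at least $bm$.

It remains to choose the parameters. If $c\le K/2$, take $b=c$ and $m=\lfloor\sqrt{K/(2c)}\rfloor\ge1$. The left side of (3) is at most $bm(m+1)\le2bm^2\le K$, and
$$bm\ge\frac c2\sqrt{\frac K{2c}}=\sqrt{\frac{Kc}8}\ge\frac{\sqrt{Kc}}3.$$
If $K/2<c\le K$, take $m=1$ and $b=\lceil K/2\rceil\le c$. Then (3) holds, and $bm\ge K/2\ge\sqrt{Kc}/2$. ∎

**Proof of Theorem 5.** In Example 1, every intermediary has
$$L_i=1,\qquad S_i\ge1,\qquad W^{(K-1)}(\theta_{-i})\ge1,\qquad W^{(K)}(\theta_{-i})=0.$$
Her CRA reward is therefore $1$. By Theorem 2, every admissible, resale-proof and shading-proof mechanism has overhead at least $\lfloor\sqrt K\rfloor$ on trees. Theorems 1 and 2 give the matching upper bounds.

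Now drop shading-proofness. Let the seller own $K-1$ buyers of value $2$, and let one adjacent intermediary own buyers of values $2$ and $1$. Then $P=1$ and $P_0=0$, and resale-proofness forces a reward of at least $1$. The overhead is thus at least $1$.

For the upper bound, put $f_i(\theta)=(L_i-W^{(K)}(\theta_{-i}))^+$ if exactly one transaction passes through $i$ and it ends at her own buyer. Put $f_i(\theta)=0$ otherwise. Allocate efficiently, charge VCG payments, and pay $i$ the maximum of $f_i$ over all subsets of her reported neighbor set. This mechanism is admissible and resale-proof by construction.

Consider a tree market. For each $i$ with positive reward, fix a maximizing subset, and let $j_i$ be her best losing buyer under that report. Her reward is the length of the interval
$$J_i=[W^{(K)}(\theta_{-i}),\,W_{j_i}).$$
By (F2), $j_i$ also loses at $\theta$, so $J_i\subseteq[P_0,P)$.

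Under the maximizing report, $K-1$ winners lie outside $T_i$, and all rank above $j_i$. At any level $t\in J_i$, at most $K-1$ buyers outside $T_i$ are active. The active buyers outside $T_i$ are therefore exactly these winners.

Suppose $t\in J_i\cap J_k$ for some $i\ne k$. If $k\in T_i$, then those $K-1$ winners and $j_i$ are $K$ active buyers outside $T_k$, which is impossible. The case $i\in T_k$ is symmetric. If the subtrees are disjoint, then $j_k$ is an active buyer outside $T_i$, so she ranks above $j_i$. By symmetry, $j_i$ ranks above $j_k$, a contradiction.

The intervals are thus pairwise disjoint, and the total reward is at most $P-P_0$. ∎
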